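\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}}

\begin{document}

\title{Why Network Coding Gossip Needs Long Packets\\ \large (Nearly Tight Bounds in Highly Connected Dynamic Broadcast Networks)}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Gossip based on random linear network coding (RLNC) is order optimal in many dynamic networks, provided that its coefficient header is not charged. We show that no protocol can match it with short packets. We consider $n$ nodes whose undirected topology changes arbitrarily but is $c$-vertex-connected in every round. Each node broadcasts one packet per round without knowing its neighbors. With an $n$-bit header, RLNC spreads one message from every node to all others in $O(n/c)$ rounds. We prove that with $d$-bit messages and packets of $b\ge\log n$ bits, every protocol needs
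$$\Omega\left(\min\left\{\frac{n^2}{c^2},\ \frac{nd}{b\sqrt{bc}}\right\}\right)$$
rounds. This holds for arbitrary coding and computation, and already against an oblivious adversary.

For polylogarithmic message and packet sizes and $c\ge n^{2/3}$, the bound is tight up to polylogarithmic factors. Against an oblivious adversary it is attained by a protocol that uses no coding at all. Against an adaptive adversary it is attained with an erasure code if $c$ nodes start with all messages. In these settings short packets square the optimal stopping time.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} paper determines how much of the speed of network coding gossip survives in highly connected dynamic networks when packets are short. Haeupler~\cite{H} showed that RLNC gossip achieves optimal stopping times even if an adversary rewires the network in every round. Like the work before it~\cite{DMC}, his analysis treats the coefficient vector in each packet as free. That vector has one entry per message, so for small messages it is almost the whole packet.

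The header could be an artifact of one protocol. Nodes might instead use sparse or nonlinear codes, exchange sketches, or agree on coefficients through shared randomness. To rule all of this out one needs a lower bound for unrestricted protocols. Such a bound cannot come from cuts or distances, because RLNC meets those bounds. It must also cope with feedback, since in an undirected network every sender hears from its receivers.

\paragraph{Our Results}

We work in the synchronous BROADCAST model of~\cite{KLO,H}, with undirected graphs that are $c$-vertex-connected in every round~\cite{HKu}. In this model RLNC solves all-to-all gossip in $\Theta(n/c)$ rounds.

Our main result is a lower bound for all protocols with packets of $b\ge\log n$ bits (Theorem~\ref{thm:lower}). For $\Omega(n^2/c^2)$ rounds, an oblivious adversary can hold the rate at which a node learns about one half of the network to $O(\sqrt{bc})$ packets per round, although the connectivity is $c$. For polylogarithmic packets this is a polynomial slowdown whenever $n^{\varepsilon}\le c\le n^{1-\varepsilon}$. It also shows that, if $c=o(n)$ and packets are only a constant factor longer than messages, then the stopping time of RLNC requires packets of $\Omega(c)$ bits. To our knowledge, this is the first lower bound for unrestricted gossip protocols in undirected dynamic networks that exceeds the cut and distance bounds by a polynomial factor.

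Our second result is a protocol that only forwards messages and solves all-to-all gossip in $O((n/c+\log n)^2\log^3 n)$ rounds against an oblivious adversary (Theorem~\ref{thm:forward}). A variant achieves the same time against an adaptive adversary if $c$ nodes start with all messages (Theorem~\ref{thm:adaptive}). For $c\ge n^{2/3}$ the complexity of gossip with polylogarithmic packets in these two settings is therefore $n^2/c^2$, up to polylogarithmic factors. At $c=n^{2/3}$, for example, long packets need about $n^{1/3}$ rounds and short packets about $n^{2/3}$.

The lower bound improves on the cut bound only when $c$ exceeds $b$. It says nothing new about networks that are merely connected.

\section{Background and Related Work}

Network coding attains the cut bound for multicast~\cite{ACLY}, and random linear combinations suffice~\cite{HMKKESL}. Deb, M\'edard and Choute~\cite{DMC} brought these ideas to gossip. The cost of not knowing the coefficients has been studied for networks whose relays are required to perform RLNC~\cite{JMFD}. We place no requirement on the relays.

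In static networks short packets do well. Forwarding along a packing of connected dominating sets solves all-to-all gossip in a $c$-connected network in $(n/c)\,\mathrm{polylog}\,n$ rounds~\cite{CGK}. If each edge carries its own packet, a recent protocol is within $O(\log^3 n)$ of optimal on every graph~\cite{UOB}. Our lower bound thus separates dynamic from static networks of the same connectivity.

\paragraph{Short Packets in Dynamic Networks}

Kuhn, Lynch and Oshman~\cite{KLO} spread $k$ messages in $O(nk)$ rounds in networks that are always connected. Haeupler and Karger~\cite{HKa} charge for the header and obtain $O(nkd/b^2+nb)$ rounds with coding.

The known lower bounds restrict the protocol. Dutta et al.~\cite{DPRSV} show that forwarding needs $\Omega(nk/\log n)$ rounds if the adversary sees the packets before it chooses the graph. Against the same adversary, Haeupler and Kuhn~\cite{HKu} prove $\Omega(nk/(c\log^{3/2}n))$ for forwarding in $c$-connected networks, close to the known upper bound of $O(nk/c)$. Theorem~\ref{thm:forward} shows that for $k=n$ an oblivious adversary allows forwarding to gain another factor of nearly $c$. Augustine et al.~\cite{AALPR} prove lower bounds against oblivious adversaries for particular classes of forwarding protocols.

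\paragraph{Organization}

Section~\ref{sec:rlnc} records what RLNC achieves. Section~\ref{sec:technique} proves the information inequality behind the lower bound, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} gives the adversary and the forwarding protocol. Section~\ref{sec:extensions} treats adaptive adversaries. The remaining proofs are in Appendix~\ref{app:proofs}.

\section{The RLNC Benchmark}\label{sec:rlnc}

Let the $n$ messages be numbered. In RLNC over $\mathbb{F}_2$, a packet consists of an XOR of messages together with the $n$-bit vector that says which messages it contains. A node sends a uniformly random element of the span of its packets, and it decodes once the coefficient vectors have full rank. We let every node send its own message uncoded in the first round.

The following bound is a direct application of the technique of~\cite{H}. Haeupler and Kuhn~\cite{HKu} already remark that this technique extends to $c$-connected networks.

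\begin{lemma}\label{lem:rlnc}
In a $c$-connected dynamic network with an adaptive adversary, RLNC with packets of $d+n$ bits solves all-to-all gossip in $O(n/c)$ rounds with probability at least $1-2^{-n}$.
\end{lemma}

No packet size does better, since a chain of cliques can be $c$-connected and have diameter $\Omega(n/c)$.

\section{Our Technique}\label{sec:technique}

\subsection{Previous Approaches}

The lower bounds of~\cite{DPRSV,HKu} connect the network mostly by edges on which nothing new is sent. Coding defeats this strategy. A hash of everything a node knows is new to almost any neighbor with different knowledge. We therefore let new packets cross every cut, and show that their receivers cannot pass them on.

\subsection{The Funnel}

Suppose that many relays each hear a few private packets, hidden among a large number of packets drawn from a common pool. Together the relays hold far more information than the pool. A single relay, however, cannot tell which of its packets are private. If it forwards a few packets, they almost surely come from the pool. If it combines many, its own random selection from the pool acts as noise. We prove that every other strategy fails as well.

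\begin{definition}\label{def:funnel}
Let $H$ be a finite set of \emph{hubs} and let there be $g$ \emph{relays}. An \emph{$(N,m)$-funnel} is the following random bipartite graph, in which all choices are independent.
\begin{enumerate}
\item Choose $\rho$ uniformly from $\{N+1,\ldots,2N\}$. The \emph{pool} is a list of $\rho$ uniformly random hubs.
\item Each relay extends this list by $m$ uniformly random hubs of its own, its \emph{private entries}.
\item Each relay tosses a fair coin for each of its $\rho+m$ entries. It is adjacent to the hubs of those entries whose coin is $1$.
\end{enumerate}
Suppose that every hub $u$ has a packet $y_u\in\{0,1\}^b$, and that every relay $v$ computes an \emph{output} $o_v\in\{0,1\}^{\beta}$ as a function of the set $\{(u,y_u): u\text{ adjacent to }v\}$. The \emph{record} $W$ consists of the pool, the packets of its hubs, and all outputs.
\end{definition}

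We first need to know that an output which barely reveals whether a packet was received also barely reveals its content. It is important that the dependence is linear. Logarithms are binary, and Appendix~\ref{app:prelim} lists the standard facts (F1)--(F6) that we use.

\begin{lemma}\label{lem:presence}
Let $Y$ take at most $2^b$ values, where $b\ge1$, and let $a$ be a fair coin independent of $Y$. If $O$ is independent of $Y$ given $a=0$, then
$$I(Y;O)\le 19b\,I(a;O\mid Y)+2^{1-b}.$$
\end{lemma}

The next theorem allows the packets of the hubs to be correlated in any way.

\begin{theorem}\label{thm:funnel}
Let $y=(y_u)_{u\in H}$ be independent of the random choices of an $(N,m)$-funnel. For all output functions,
$$I(y;W)\le 2Nb+gm\left(\frac{(19\beta+m)b}{N}+2^{1-b}\right).$$
\end{theorem}

\begin{IEEEproof}
Let $S$ consist of the pool and its packets. The pool is independent of $y$, so $I(y;S)\le 2Nb$. The outputs are independent given $(y,S)$. By (F2) it suffices to bound $I(y;o\mid S)$ for the output $o$ of a single relay.

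Let $s_1,\ldots,s_{\rho+m}$ be the entries of this relay, with the private ones last. Let $a_j$ be their coins. Write $P=(\rho,s_1,\ldots,s_{\rho+m})$ and $Y_j=y_{s_j}$, and let $Y_{-j}$ denote the sequence $Y$ without $Y_j$. The private entries are independent of $(y,S)$. Given $P$, the output depends on $y$ only through $Y$. Hence
\begin{equation}\label{eq:chain}
I(y;o\mid S)\le I(y;o\mid S,P)=\sum_{j>\rho} I(Y_j;o\mid P,Y_{<j}).
\end{equation}
Since conditioning reduces entropy, the term for $j$ is at most
\begin{multline}\label{eq:split}
\big[H(Y_j\mid P,Y_{<j})-H(Y_j\mid P,Y_{-j})\big]\\ +I(Y_j;o\mid P,Y_{-j}).
\end{multline}

We start with the bracket. For an infinite sequence of independent uniform hubs $s_1,s_2,\ldots$ put
$$h(r)=H(Y_{r+1}\mid s_1,\ldots,s_{r+1},Y_1,\ldots,Y_r).$$
The pairs $(s_j,Y_j)$ are exchangeable, so $h$ is nonincreasing, and $0\le h\le b$. Given $\rho=r$, the bracket equals $h(j-1)-h(r+m-1)$, which is at most $h(r)-h(r+m)$. The sum of this expression over $N<r\le 2N$ telescopes to at most $mb$. So the $m$ brackets contribute at most $m^2b/N$ to \eqref{eq:chain}.

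For the other term of \eqref{eq:split}, fix $P$ and $Y_{-j}$. If $a_j=0$, then $o$ is determined by the other entries and their coins. Applying Lemma~\ref{lem:presence} and averaging gives
$$I(Y_j;o\mid P,Y_{-j})\le 19b\,I(a_j;o\mid P,Y)+2^{1-b}.$$
Given $\rho=r$, the $r+m$ quantities $I(a_j;o\mid P,Y)$ sum to at most $\beta$ by (F1). They are all equal, because the triples $(s_j,Y_j,a_j)$ are exchangeable and $o$ is a symmetric function of them. Each is therefore at most $\beta/N$. Summing over the $m$ private entries and the $g$ relays proves the theorem.
\end{IEEEproof}

Three ingredients here are borrowed. Hiding private items among common ones is used in lower bounds for simultaneous matching protocols~\cite{DNO}. Spreading information over independent coordinates is the basic step of information complexity~\cite{BJKS}. Removing correlations by revealing a random number of samples is known as pinning or correlation rounding~\cite{M,RT}.

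\subsection{A Template for Avoiding Feedback}\label{sec:template}

Theorem~\ref{thm:funnel} assumes that the packets of the hubs do not depend on the funnel, and that the relays hear nothing else about it. An undirected network threatens both assumptions. A hub finds out how many relays heard it. A relay must have $c$ neighbors, who can learn the pool from the relays and report it back.

Both kinds of feedback take one round. We therefore use a fresh group of hubs and a fresh group of neighbors in every round. Groups have $2c$ nodes, so the supply lasts for $\Theta(n/c)$ rounds. Then we give up the relays and start a new, independent funnel with new relays. All other groups count as fresh again, because what they have learned concerns the old funnel. This can be done $\Theta(n/c)$ times, which is where the square comes from.

\section{Network Model and Communication Framework}\label{sec:model}

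\paragraph{The Network}

There are $n$ nodes with distinct $O(\log n)$-bit identifiers. In round $t$ they are linked by an undirected graph $G(t)$. The network is \emph{$c$-connected}, for $1\le c<n$, if every $G(t)$ stays connected after deleting any $c-1$ nodes. The nodes know $n$ and $c$. We write $L=n/c$.

\paragraph{Communication}

In each round every node chooses a packet of $b\ge\log n$ bits before it learns anything about $G(t)$. It then receives the packets and identifiers of all its neighbors. Silence counts as one of the $2^b$ packets. Memory and computation are unlimited. The lower bound allows shared randomness, while our protocols use only private coins.

\paragraph{Adversaries}

An \emph{oblivious} adversary fixes all graphs in advance. An \emph{adaptive} adversary chooses $G(t)$ with full knowledge of the execution so far, but not of the coins of round $t$.

\paragraph{The Goal}

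There are $k$ messages of $d$ bits, and every node must learn all of them. In \emph{all-to-all gossip} $k=n$ and each node starts with one message. A protocol \emph{runs in $t$ rounds} if, for all message contents and all adversaries of the given type, it succeeds within $t$ rounds with probability at least $1/2$. In the upper bounds, $n$ exceeds an absolute constant and ``with high probability'' means with probability at least $1-1/n$.

\section{Applications and Results}\label{sec:results}

\subsection{A Lower Bound for All Protocols}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that $k$ messages of $d$ bits are initially held only by nodes in a set $V_0$ of size $\lfloor n/2\rfloor$, with any number of copies. If a protocol with packets of $b\ge\log n$ bits spreads them in $t\ge1$ rounds in $c$-connected networks with an oblivious adversary, then
$$t\ge\min\left\{\left(\frac{n}{16c}\right)^2,\ \frac{kd}{7500\,b\sqrt{bc}}\right\}.$$
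\end{theorem}

The theorem applies to all-to-all gossip with $k=\lfloor n/2\rfloor$, by fixing the messages outside $V_0$.

We describe the adversary here. Assume $t\le(n/16c)^2$ and put $\ell=\lceil\sqrt t\,\rceil$, so that $2c\ell\le n/4$. Choose disjoint groups of $2c$ nodes each: hub groups $H_1,\ldots,H_\ell$ inside $V_0$, and relay groups $R_1,\ldots,R_\ell$ and listener groups $F_1,\ldots,F_\ell$ outside $V_0$.

Time is divided into $\ell$ \emph{epochs} of $\ell$ rounds. In epoch $i$ the nodes of $V_0\cup R_1\cup\dots\cup R_{i-1}$ are \emph{upper} and all others are \emph{lower}. For this epoch draw an independent $(N,m)$-funnel between $H=H_1\cup\dots\cup H_\ell$ and $R_i$, with
$$N=\big\lceil\ell\sqrt{bc}\,\big\rceil,\qquad m=8\ell.$$
The graph in round $j$ of the epoch has exactly the following edges.
\begin{enumerate}
\item Every node of $H_j$ is joined to every other upper node.
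\item Every node of $F_j$ is joined to every other lower node.
\item The edges of the funnel between $H_j$ and $R_i$ are present.
\end{enumerate}
This distribution does not depend on the protocol. In Appendix~\ref{app:proofs} we show that, for $c\ge 8b$, its graphs are $c$-connected with high probability and each epoch gives the listeners only $O(\ell b\sqrt{bc})$ bits of information.

\begin{corollary}\label{cor:header}
Let $c=o(n)$ and $\log n\le b=O(d)$. A protocol that solves all-to-all gossip in $O(n/c)$ rounds in $c$-connected networks has $b=\Omega(c)$.
\end{corollary}

Indeed, the first term in Theorem~\ref{thm:lower} grows faster than $n/c$, so $n/\sqrt{bc}=O(n/c)$. For $c=n^{1-o(1)}$ the packets must thus have $n^{1-o(1)}$ bits, which is almost the length of the RLNC header.

\subsection{A Matching Protocol without Coding}\label{sec:forward}

The lower bound rests on relays that do not learn in time which of their packets are common. Our protocol supplies this feedback by letting nodes echo what they know. We state its central step for general \emph{items}, because Section~\ref{sec:extensions} uses it again. For a large constant $C$ put
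$$\tau=\lceil C(L+\ln n)\ln n\rceil,\qquad \sigma=\lceil4L\rceil,\qquad \gamma=\frac{n}{2\tau}.$$

\paragraph{The Push-Echo Stage}

The stage lasts $\tau$ rounds. Some nodes are \emph{active}. A node may become inactive between rounds, but never the reverse. An active node knows at most $n$ items and has a \emph{list} consisting of some of them. In each round it does at most one of the following two things.
\begin{itemize}
\item With probability $1/2$ it \emph{pushes} a uniformly random item of its list, if the list is nonempty.
\item With probability $1/(2n)$ for each item it knows, it \emph{echoes} that item.
\end{itemize}
A flag in the packet marks the echoes. Nodes remember all items they hear. A node deletes an item from its list when it hears the item echoed. Lists do not change in any other way, and inactive nodes do not echo.

An item makes a \emph{gain} when an active node hears it for the first time. An active node is \emph{busy} in a round if its list is nonempty and it has at least $c/2$ active neighbors. The next lemma says that lists can stay nonempty only if many gains are made.

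\begin{lemma}\label{lem:stage}
Let $\Gamma$ be the number of gains in a push-echo stage, and let $B$ be the number of nodes that are busy in at least $\tau/2$ of its rounds. For every initial state and every adaptive adversary,
$$\E[\Gamma]\ge\frac{c\tau}{200}\left(\E[B]-n^{-5}\right).$$
\end{lemma}

\paragraph{The Protocol}

The items are the $n$ messages, each labeled with the identifier of its origin. All nodes are always active. In the first round every node sends its own message. Then the nodes repeat the following \emph{phase}.
\begin{enumerate}
\item \emph{Seeding.} For $\sigma$ rounds each node sends at most one message per round. Each message that it knew at the start of the phase is chosen with probability $1/n$.
\item Each node sets its list to the messages that it first learned during this seeding.
\item The nodes run a push-echo stage.
\end{enumerate}

\begin{theorem}\label{thm:forward}
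In a $c$-connected network with an oblivious adversary, this protocol solves all-to-all gossip with high probability in $O((n/c+\log n)^2\log^3n)$ rounds. Each packet consists of one uncoded message and $O(\log n)$ further bits.
\end{theorem}

For $c\ge n^{2/3}$ we have $n/\sqrt c\ge n^2/c^2$. Theorems~\ref{thm:lower} and~\ref{thm:forward} therefore give the following.

\begin{corollary}\label{cor:tight}
Let $c\ge n^{2/3}$ and $d+C'\log n\le b\le\mathrm{polylog}\,n$, where $C'$ is a large constant. Up to polylogarithmic factors, all-to-all gossip in $c$-connected networks with an oblivious adversary takes $n^2/c^2$ rounds, with or without coding.
\end{corollary}

\section{Extension to Adaptive Adversaries}\label{sec:extensions}

An adaptive adversary can surround a node that has just learned a message with nodes that knew it long before. It cannot do so if every seeded item is new to the whole network. When enough nodes start with all messages, we can arrange this with a Reed--Solomon code, used as a fountain in the sense of~\cite{BLMR}.

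Regard the $k\le n$ messages as the coefficients of a polynomial $f$ of degree less than $n$ over a field of size $2^{d+O(\log n)}$. An item is a pair $(z,f(z))$. A node is \emph{complete} if it started with all messages or has received $n$ distinct items. In either case it knows $f$. All other nodes are active.

In every round a complete node sends the item whose point $z$ encodes its identifier and the round number. Thus no item is created twice. The active nodes work in phases. They listen for $\sigma$ rounds, set their lists to the items heard in these rounds, and then run a push-echo stage.

\begin{theorem}\label{thm:adaptive}
Suppose that at least $c$ nodes start with all of $k\le n$ messages. In a $c$-connected network with an adaptive adversary, this protocol spreads them with high probability in $O((n/c+\log n)^2\log^3n)$ rounds, using packets of $d+O(\log n)$ bits.
\end{theorem}

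Theorem~\ref{thm:lower} allows half of the nodes to start with everything. So let $n$ messages start at a common set of between $c$ and $n/2$ nodes, with $c$, $d$ and $b$ as in Corollary~\ref{cor:tight}. Then the optimal time is $n^2/c^2$, up to polylogarithmic factors, against both types of adversary.

\section{Conclusions and Open Questions}

The assumption that packets are long enough to absorb the coefficients cannot be removed from the theory of network coding gossip. In highly connected dynamic networks, polylogarithmic packets square the optimal stopping time, and against an oblivious adversary they leave coding at most a polylogarithmic advantage over forwarding.

Three questions remain. Our bounds do not match for $c$ well below $n^{2/3}$, and for $c=1$ we obtain no superlinear lower bound. We do not know whether the bound of Theorem~\ref{thm:forward} holds for all-to-all gossip against an adaptive adversary. Finally, the funnel relies on a hub sending the same packet to neighbors it does not yet know, and it is open whether a similar bound holds when each edge carries its own packet.

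\appendices

\section{Preliminaries}\label{app:prelim}

Besides the chain rule we use the following facts. The first five can be found in, or follow directly from,~\cite{CT}.
\begin{itemize}
\item[(F1)] If $a_1,\ldots,a_r$ are independent given $Z$, then $\sum_j I(a_j;O\mid Z)\le H(O)$.
\item[(F2)] If $O_1,\ldots,O_g$ are independent given $(Y,Z)$, then $I(Y;O_1,\ldots,O_g\mid Z)\le\sum_v I(Y;O_v\mid Z)$.
\item[(F3)] If $P_y$ is the law of $O$ given $Y=y$ and $Q$ is a measure of total mass at most one, then $I(Y;O)\le\E\log(P_Y(O)/Q(O))$.
\item[(F4)] A coin that shows $1$ with probability $(1+\delta)/2$ has entropy at most $1-\delta^2/2$.
\item[(F5)] If a uniform $K$-bit string $X$ can be guessed from $W$ with probability at least $1/4$, then $I(X;W)\ge K/4-1$.
\item[(F6)] In a $c$-connected graph every node has degree at least $c$, and every node set $A$ is joined to its complement by a matching of size $\min\{c,|A|,n-|A|\}$.
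\end{itemize}
For the matching in (F6), note that a smaller vertex cover of the cut edges would separate the graph, and apply K\H{o}nig's theorem.

\section{Proofs}\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rlnc}]
Following~\cite{H}, say that a node knows $\mu\in\mathbb{F}_2^n$ if it has a coefficient vector that is not orthogonal to $\mu$. Its packet is then not orthogonal to $\mu$ with probability $1/2$. A node that knows every $\mu\ne0$ can decode.

Fix $\mu\ne0$ and a node $v$. After the first round more than $c$ nodes know $\mu$. Call a later round good if at least $c/8$ nodes learn $\mu$ in it, or if $v$ knows $\mu$ at its end. If at least $c/2$ nodes do not know $\mu$, then (F6) matches at least $c/2$ of them to distinct nodes that do. Otherwise $v$ has at least $c/2$ neighbors that know $\mu$. In both cases the round is bad with probability at most $e^{-c/16}$, whatever the past, using Hoeffding's inequality in the first case.

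A block of $32$ rounds thus contains no good round with probability at most $e^{-2c}$. Take $s=\lceil20L\rceil$ blocks. The probability that at least half of them contain no good round is at most $2^se^{-cs}\le e^{-6n}$. Otherwise there are more than $8L+1$ good rounds, and $v$ knows $\mu$. A union bound over $\mu$ and $v$ finishes the proof.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:presence}]
Let $P_y$ be the law of $O$ given $Y=y$, and let $\nu$ be the law of $O$ given $a=0$. Put
$$\delta=2\Pr[a=1\mid Y,O]-1.$$
Then $\E[\delta]=0$, and $\E[\delta^2]\le2I(a;O\mid Y)$ by (F4). Bayes' rule and the assumption give $\nu(O)=(1-\delta)P_Y(O)$. We apply (F3) with
$$Q=(1-2^{-b})\,\nu+2^{-2b}\sum_yP_y.$$
If $\delta\le1/2$, the first part of $Q$ gives
\begin{align*}
\log\frac{P_Y(O)}{Q(O)}&\le-\log(1-\delta)-\log(1-2^{-b})\\
&\le(\delta+\delta^2)\log e+2^{1-b}.
\end{align*}
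If $\delta>1/2$, the second part bounds the same logarithm by $2b\le8b\delta^2$. In both cases it is at most
$$(\delta+\delta^2)\log e+8b\delta^2+2^{1-b}.$$
Taking expectations removes the linear term, and $2(\log e+8b)\le19b$.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Assume $t\le(n/16c)^2$, so that $n\ge16c$. Let $X$ be the concatenation of the messages, chosen uniformly. We use a random sequence of graphs that is independent of $X$ and is $c$-connected with probability at least $1/2$. The protocol then succeeds with probability at least $1/4$, and we fix its coins so that this remains true. We will find a random variable $W$ that determines the final state of some node and satisfies
\begin{equation}\label{eq:goal}
I(X;W)\le1872\,t\,b\sqrt{bc}.
\end{equation}
By (F5) this gives $kd\le7500\,tb\sqrt{bc}$, as claimed.

If $c<8b$, use a static graph with one clique on $V_0$, one on its complement, and a matching of $c$ edges between them. Let $W$ consist of the packets that leave $V_0$. They have $tcb\le3tb\sqrt{bc}$ bits in total. From now on let $c\ge8b$ and use the graphs of Section~\ref{sec:lower}.

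\emph{Connectivity.} Consider round $j$ of epoch $i$. The upper side and the lower side each contain $2c$ nodes that are adjacent to the whole side. So the graph is $c$-connected if it has a matching of size $c$ between $H_j$ and $R_i$.

Build a matching greedily, exposing the private entries of one relay at a time. While the matching has fewer than $c$ edges, at least $c$ of the $2c\ell$ hubs are unmatched nodes of $H_j$. Each private entry is such a hub and has coin $1$ with probability at least $1/(4\ell)$. The relay therefore extends the matching with probability at least $1-e^{-2}>0.86$. By Hoeffding's inequality, the $2c$ relays fail to produce $c$ edges with probability at most $e^{-c/2}\le n^{-5}$. There are at most $n^2$ rounds, so all graphs are $c$-connected with probability at least $1-n^{-3}$.

\emph{Absence of feedback.} Fix an epoch. In each round $j'<j$ of it, the nodes of $H_j$ are adjacent exactly to $H_{j'}$. In round $j$ they choose their packets before they see the graph. By induction on $j$, the packets that $H_j$ sends in round $j$ are determined by the states of the hubs at the start of the epoch. Call these packets $y_u$ for $u\in H_j$, and put $y=(y_u)_{u\in H}$. In the same way, the packets that $F_j$ sends in round $j$ are determined by the states of the listeners at the start of the epoch.

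\emph{The records.} In epoch $i$, let the output of a relay $v\in R_i$ be the sequence of the $\ell$ packets it sends, so that $\beta=\ell b$. Let $W_i$ be the record of this epoch.

Lower nodes outside $R_i$ hear only lower nodes, along edges that are not random. Their states at the end of epoch $i$ are thus determined by their states at its start and by $W_i$. By induction, $W_{<i}$ determines the states of all lower nodes at the start of epoch $i$. Hence $W=(W_1,\ldots,W_\ell)$ determines everything that a listener sees in $\ell^2\ge t$ rounds.

Now condition on $W_{<i}$. This fixes the initial states of the relays in $R_i$ and all packets they receive from listeners during the epoch. Each output is then a function of the pairs $(u,y_u)$ of the adjacent hubs, as Definition~\ref{def:funnel} requires. Moreover, the random choices of the funnel are independent of $(X,y,W_{<i})$. Therefore
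$$I(X;W_i\mid W_{<i})\le I(y;W_i\mid W_{<i}).$$
By Theorem~\ref{thm:funnel} with $g=2c$, $m=8\ell$ and $2^{-b}\le1/n$, this is at most
$$2Nb+\frac{432\,c\,\ell^2b^2}{N}+32\ell\le468\,\ell b\sqrt{bc}.$$
Summing over the $\ell$ epochs and using $\ell^2\le4t$ gives \eqref{eq:goal}.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:stage}]
Consider one round, and condition on the past and on its graph. Let $\Pi_v$ be the list of a busy node $v$. Call $x\in\Pi_v$ \emph{stale at $v$} if at least $c/4$ active neighbors of $v$ know it. Otherwise more than $c/4$ active neighbors do not know it, and we call it \emph{useful at $v$}. Put
$$w_x=\sum_{v:\ x\text{ useful at }v}\frac1{2|\Pi_v|}.$$
With probability at least $1-e^{-w_x}\ge\min\{1,w_x\}/2$, item $x$ is pushed by a node at which it is useful. It then makes more than $c/4$ gains. Call $x$ \emph{heavy} in this round if $w_x\ge1$, and \emph{light} otherwise.

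At least a third of the items in $\Pi_v$ are stale, or at least a third are useful and heavy, or at least a third are useful and light. Accordingly, call the round stale, heavy or light for $v$, breaking ties in this order. We show that the first two types are rare.

\emph{Stale rounds.} A stale item is deleted with probability at least $1-(1-\frac1{2n})^{c/4}\ge1/(16L)$. If $s$ counts the stale rounds of $v$ so far, then $|\Pi_v|(1-\frac1{48L})^{-s}$ is a supermartingale that starts at $n$ or less. So $v$ has more than $\lceil480L\ln n\rceil$ stale rounds with probability at most $n^{-9}$.

\emph{Heavy rounds.} An item makes at most $n$ gains, so there are fewer than $4L$ rounds in which it makes more than $c/4$. In each round in which it is heavy, it does so with probability at least $1/2$. Put $\tau_1=\lceil16L+80\ln n\rceil$. By Hoeffding's inequality, the item is heavy in more than $\tau_1$ rounds with probability at most $n^{-10}$. The lists contain at most $n^2$ items. Suppose that none of them is heavy this often.

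Consider the rounds in which $2^i\le|\Pi_v|<2^{i+1}$. Since lists only shrink, all these lists lie in one set of fewer than $2^{i+1}$ items. In each heavy round of $v$ at least $2^i/3$ of these items are heavy. Hence there are at most $6\tau_1$ such rounds for each $i$, and at most $6\tau_1(1+\log n)$ in total.

\emph{Light rounds.} For large $C$ the two bounds add up to at most $\tau/4$. Except with probability $2n^{-8}$, every node counted by $B$ therefore has at least $\tau/4$ light rounds. In a round that is light for $q$ nodes, the values $w_x$ of the light items sum to at least $q/6$. Gains of different items are distinct, so the expected number of gains in this round is at least $\frac c4\cdot\frac12\cdot\frac q6=cq/48$. Summing over the rounds gives
$$\E[\Gamma]\ge\frac{c}{48}\cdot\frac{\tau}{4}\left(\E[B]-n^{-5}\right).$$
Together with $\Gamma\ge0$ this implies the lemma.
\end{IEEEproof}

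\vspace{0.1cm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:forward}]
Condition on the state at the start of a phase. Let $A_x$ be the set of nodes that then know message $x$. Because of the first round, $|A_x|>c$. Let $\Phi=\sum_x(n-|A_x|)$, and let $\Gamma$ be the number of gains in the phase. We show that
\begin{equation}\label{eq:drift}
\E[\Gamma]=\Omega(\Phi/\tau).
\end{equation}
The phase lowers $\Phi$ by $\Gamma$, and $\Phi\le n^2$. So \eqref{eq:drift} implies that $\Phi=0$ after $O(\tau\log n)$ phases with high probability. These take $O(\tau^2\log n)$ rounds, which is the claimed bound.

The adversary is oblivious, so the graphs of the phase are fixed. Say that $v\notin A_x$ is \emph{covered} by $x$ if its numbers of neighbors in $A_x$, summed over the rounds of the push-echo stage, total at least $n/2$. Call $x$ \emph{easy} if it covers at least $\min\{c/4,\,n-|A_x|\}$ nodes, and \emph{hard} otherwise.

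\emph{Easy messages.} A covered node hears $x$ with probability at least $1-e^{-1/4}>1/5$. So an easy message makes at least $(n-|A_x|)/(20L)$ gains in expectation.

\emph{Hard messages.} Let their number be $q\ge1$. Since $L\le\tau$, it remains to prove $\E[\Gamma]=\Omega(\gamma q)$.

If $n-|A_x|<c/2$, then every node outside $A_x$ always has more than $c/2$ neighbors in $A_x$ and is covered. A hard $x$ therefore has $n-|A_x|\ge c/2$. By (F6), in every seeding round there is a matching of more than $c/4$ edges from $A_x$ to uncovered nodes outside $A_x$. Fix these matchings. Each of their more than $n$ edges carries $x$ independently with probability $1/n$. So with probability at least $1/2$ one of them does. In that case let $v(x)$ be the receiving end of the first such edge, in a fixed order. Message $x$ enters the list of $v(x)$.

Condition on the seeding. Since $v(x)$ is not covered, it hears $x$ echoed from $A_x$ with probability at most $1/4$. The probability that it hears $x$ echoed from outside $A_x$, at a time when $x$ has made fewer than $\gamma$ gains in this phase, is at most $\tau\gamma/(2n)=1/4$. If neither event occurs, then $x$ makes at least $\gamma$ gains or is still on the list of $v(x)$ when the phase ends. Let $Z$ count the hard messages with the latter property. We have shown that
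\begin{equation}\label{eq:two}
\E[\Gamma]/\gamma+\E[Z]\ge q/4.
\end{equation}

Next we check that these messages lie at many different nodes. Fix $v$. The number of $x$ with $v(x)=v$ is at most the number of pairs of a seeding round and a neighbor $u$ such that $u$ sends a message whose matching contains $uv$. This is a sum of independent indicators. Each message has at most one matching edge at $v$ per round, so the mean is at most $\sigma$. By a Chernoff bound, the sum is at most $\tau$ for all $v$, except with probability $n^{-6}$.

A node whose list is nonempty at the end was busy throughout the stage. Hence $\E[Z]\le\tau\E[B]+n^{-5}$, and Lemma~\ref{lem:stage} gives
$$\E[Z]\le200\,\E[\Gamma]/c+2\tau n^{-5}.$$
We have $c\ge2\gamma$ and $2\tau n^{-5}\le1/8$. Substituting into \eqref{eq:two} yields $\E[\Gamma]\ge\gamma q/808$.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:adaptive}]
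Every packet of a complete node is a new item. A node that is still active has therefore had more than $c/2$ complete neighbors in fewer than $2L$ rounds.

Call a phase \emph{full} if at least $c/2$ nodes are active after its $\sigma$ listening rounds. In the stage of a phase that is not full, every active node always has more than $c/2$ complete neighbors. All nodes are then complete when the phase ends. It remains to count the full phases.

Condition on the execution up to the end of the listening rounds of a full phase. By (F6), each of these rounds had a matching of at least $c/2$ edges from complete to active nodes. Choose $2n$ of these edges. They carried distinct items $x$ to receivers $v(x)$, and no node is the receiver of more than $\sigma$ of them. Every active node that knows such an item has gained it in this phase. So with probability at least $3/4$, node $v(x)$ does not hear $x$ echoed while $x$ has fewer than $\gamma$ gains. In that case one of the following holds when the phase ends.
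\begin{enumerate}
\item Node $v(x)$ is complete.
\item Item $x$ has made at least $\gamma$ gains.
\item Node $v(x)$ is active and still has $x$ on its list.
\end{enumerate}
In the third case $v(x)$ was busy in at least $\tau-2L\ge\tau/2$ rounds. Let $\Delta$ be the number of nodes that become complete in the phase, and let $\Gamma$ be its number of gains. Then
$$3n/2\le\sigma\E[\Delta]+\E[\Gamma]/\gamma+\sigma\E[B].$$
We bound $\E[B]$ by Lemma~\ref{lem:stage} and use $\sigma\le\tau$ and $1/c\le\tau/n$. This gives
$$\E[n\Delta+\Gamma]\ge\frac{n^2}{202\,\tau}.$$

A node becomes complete only once. It gains fewer than $n$ items before its last active round and at most $n$ in that round. So $n\Delta+\Gamma$ sums to at most $3n^2$ over all phases. From the start of any phase, the expected number of remaining full phases is therefore at most $606\tau$. By Markov's inequality, each run of $1212\tau+1$ phases finishes the protocol with probability at least $1/2$, whatever happened before. Hence $O(\tau\log n)$ phases suffice with high probability.
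\end{IEEEproof}

\end{document}
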